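# Multi-Message Private Information Retrieval with Separately Private Demand and Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user who holds $M$ of $K$ files wants $P$ further files from $N\ge2$ replicated, non-colluding servers. When the demand and the side information must be hidden jointly, Shariatpanahi, Jafari Siavoshani and Maddah-Ali showed that the optimal load is $(1-N^{-(K-M)/P})/(1-1/N)$ if $P$ divides $K-M$. The library thus has effective size $K-M$. We determine how far this can be improved when each of the two uniformly distributed index sets must be perfectly hidden, but their relation to each other need not be. Let $N$ and $P$ be fixed, and let $M$ and $K-M$ tend to infinity at any relative rate. Then the optimal expected load corresponds to an effective library size of order $\sqrt{K(K-M)/M}$. The scheme is linear, and the converse covers all one-round zero-error schemes. The constants in the two bounds are explicit. They coincide for $N\le 43$, and for a wider range of $N$ when $P\ge2$.

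## I. Introduction

In private information retrieval (PIR), a user downloads files from several servers while hiding from each of them which files it wants [1]. Sun and Jafar [2] found the smallest download per retrieved symbol for one requested file, and Banawan and Ulukus [3] studied several requested files. With $N\ge2$ servers and a fixed number of requests, this load tends to $N/(N-1)$ as the library grows. The library size determines how much can be saved relative to that limit.

Kadhe et al. [4] introduced PIR for a user who already holds $M$ of the $K$ files. If only a single requested index must be hidden and $M+1$ divides $K$, they achieve the load of a library of $K/(M+1)$ files. Their scheme was improved for other parameters in [7], and leaky variants are studied in [8]. If the request and the side information must be hidden jointly, Chen, Wang and Jafar [5] showed that the optimal load is that of a library of $K-M$ files. Shariatpanahi, Jafari Siavoshani and Maddah-Ali [6] extended this to $P$ requested files when $P\ge (K-M)/2$ or $P\mid K-M$. They conjectured that private side information has this effect in every PIR problem.

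The stated aim in [6] is that no server learns anything about the requested set or about the side information set. The formal constraint there is stronger, since it hides the pair. Chen, Wang and Jafar [5, Sec. 3] pointed out the difference. They observed that, with one server, four files and $M=1$, the scheme of [4] hides each set and beats the jointly private capacity. We know of no characterization of this intermediate setting for several servers.

In this paper we show that, for fixed $N\ge2$ and $P$ and large $M$ and $K-M$, its effective library size has order
$$\Lambda=\sqrt{(K-M)\cdot K/M}.$$
Up to a constant, this is the geometric mean of the two sizes above. For example, a user who holds half of the library faces an effective library of $\Theta(\sqrt K)$ files instead of $K/2$. The scheme correlates the demand with the random fluctuation in the number of queried files that the user already holds. The converse shows that no scheme can obtain a gain of larger order.

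Section II defines the problem and Section III states the result. Sections IV and V prove achievability and the converse, and Section VI concludes. The longer proofs are in the Appendix.

## II. Problem Setup

Each of $N\ge2$ servers stores independent files $W_1,\dots,W_K$, uniform on $\mathbb F^L$ for a finite field $\mathbb F$. Entropies are measured in symbols of $\mathbb F$. The pair $(\mathcal P,\mathcal S)$ is uniform among pairs of disjoint subsets of $[K]=\{1,\dots,K\}$ of sizes $P$ and $M$. The user knows $W_{\mathcal S}$ and wants $W_{\mathcal P}$.

The user draws discrete queries $Q_1,\dots,Q_N$, with $(\mathcal P,\mathcal S,Q_1,\dots,Q_N)$ independent of the files. Server $n$ returns a function $A_n$ of $Q_n$ and the files. The user must recover $W_{\mathcal P}$ without error from its index sets, the queries, the answers and $W_{\mathcal S}$. We require
$$I(Q_n;\mathcal P)=I(Q_n;\mathcal S)=0\quad\text{for all }n\qquad\textit{(separate privacy)}.$$
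The constraint in [6] is $I(Q_n;\mathcal P,\mathcal S)=0$, which we call *joint privacy*.

The *load* $D$ and the *saving* $\Delta$ of a scheme are defined by
$$D=\frac1{PL}\sum_{n=1}^N H(A_n\mid Q_n)=\frac{1-\Delta}{1-1/N}.$$
As in [7], this measures the expected download. Our result also holds with the unconditioned entropies used in [6]. These are at least as large, and for our scheme the difference vanishes when the same queries are applied to many blocks of long files.

Let $\Delta^{\mathsf{sep}}$ be the supremum of $\Delta$ over all $L$ and all separately private schemes. Put
$$\mathcal U=[K]\setminus\mathcal S,\quad \mathcal R=\mathcal U\setminus\mathcal P,\quad k=K-M,\quad \sigma=\sqrt{kM/K},\quad \Lambda=k/\sigma .$$
Then $\frac12\min\{k,M\}\le\sigma^2\le\min\{k,M\}$ and $\Lambda\ge\sqrt k$. All limits are taken with $N,P$ fixed and $\sigma\to\infty$.

## III. Main Result

Let $\Phi$ be the standard normal distribution function, $z_N=\Phi^{-1}(1-1/N)$ and $x_0=N^{-1/P}$. Define
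$$\Gamma(x)=\frac{\Phi^{-1}(x^P)+z_N}{\sqrt{x(1-x)}}\qquad (x_0\le x<1),$$
$$c^+=\int_{x_0}^1\Gamma(x)\,dx,\qquad c^-=\int_{x_0}^1\ \min_{x\le y<1}\Gamma(y)\,dx .$$

**Theorem 1.** *Fix $N\ge2$ and $P\ge1$. As $\min\{M,K-M\}\to\infty$,*
$$e^{-(c^++o(1))\Lambda}\le\Delta^{\mathsf{sep}}\le e^{-(c^--o(1))\Lambda},\qquad \Lambda=\sqrt{\frac{K(K-M)}M}. \tag{1}$$
*The constants satisfy $0<c^-\le c^+<\infty$. They are equal whenever $N\le1/\Phi(-2\sqrt{2P-1})$, and in particular whenever $N\le43$.*

The assertions about the constants are verified in the Appendix. For $P\ge2$ the last condition covers all $N\le3700$. For $N=2$ and $P=1$, the common value is about $1.93$.

Define the effective library size $K_{\rm eff}$ by $\Delta=N^{-K_{\rm eff}/P}$. Under joint privacy it equals $k$ when $P\mid k$ [6]. Under separate privacy, Theorem 1 gives $K_{\rm eff}=\Theta(k/\sigma)$. When the constants agree,
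$$K_{\rm eff}=\Big(\frac{Pc^+}{\ln N}+o(1)\Big)\sqrt{\frac{K(K-M)}M}.$$
Both loads tend to $N/(N-1)$, so the comparison concerns the term through which side information acts in [5], [6]. The theorem shows that the library reduction of [6] is off by an unbounded factor once privacy is required separately. It does not address the conjecture of [6] under joint privacy.

## IV. The Achievability Proof

We begin with a small case that shows the mechanism.

**Example 1.** Let $N=2$, $K=6$, $M=3$ and $P=1$. A query is a set $X\subseteq[6]$. The server returns the sum of the files in $X$, or nothing if $X=\varnothing$. The user forms two sets:

- The first consists of the requested index and two random elements of $\mathcal S$.
- The second is $\varnothing$ with probability $8/9$, and $\mathcal S$ otherwise.

With probability $1/2$ the user replaces both sets by their complements. It then assigns them to the servers in random order. The two sets agree on $\mathcal R$ and differ on $\mathcal P$, so the user can decode.

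Given $\mathcal S$, a server sees each of $\varnothing$ and $[6]$ with probability $2/9$, and each of the twenty triples with probability $1/36$. The same holds given $\mathcal P$. The scheme is therefore separately private. Its load is $2(1-2/9)=14/9$, whereas the jointly private optimum is $7/4$. $\square$

### A. From Patterns to Schemes

A *pattern* is a finite measure $\mu$ on triples $(X,\mathcal P,\mathcal S)$, with $X\subseteq[K]$, that has two properties. It is invariant under permutations of $[K]$, and, given $X$, each of $\mathcal P$ and $\mathcal S$ is uniform. Write $|\mu|$ for its total mass.

The *level* of a triple is $v=|X\cap\mathcal R|$. The triple is a *miss* if $X\cap\mathcal P=\varnothing$, and a *hit* otherwise. The *surplus* at level $v$ is
$$\operatorname{sur}_\mu(v)=\mu(\text{hit at level }v)-(N-1)\,\mu(\text{miss at level }v).$$
Positive combinations of patterns are patterns, and the surplus is linear in $\mu$.

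The next lemma follows [7]–[9] in sending the same interference to all servers and saving through an occasional empty query. Its last step is the padding method of [10].

**Lemma 1.** *If a nonzero pattern $\mu$ has nonnegative surplus at every level, then $\Delta^{\mathsf{sep}}\ge \mu(X=\varnothing)/(2P|\mu|)$.*

*Proof.* Normalize $\mu$ and take $L=2(N-1)\ge N$. Given $(\mathcal P,\mathcal S)$, draw $X\cap\mathcal R$ from its conditional law. By invariance and the hypothesis, the conditional probability $e$ of a miss is then at most $1/N$.

With probability $Ne$, assign a miss to one uniformly chosen server. Assign hits to all other servers. Complete each server's set $X_n$ according to its conditional law. Each $(X_n,\mathcal P,\mathcal S)$ then has law $\mu$, and the sets $X_n$ agree on $\mathcal R$.

Server $n$ is asked for $\sum_{i\in X_n}\langle c_{n,i},W_i\rangle$, with coefficients chosen independently for different $i$. For $i\notin\mathcal P$, all servers use one uniform nonzero vector. For $i\in\mathcal P$, the tuple $(c_{1,i},\dots,c_{N,i})$ is uniform among linearly independent tuples. Given $X_n$, the coefficients seen by server $n$ are independent uniform nonzero vectors, whatever $(\mathcal P,\mathcal S)$ is. Hence this query is separately private.

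The nonzero $\mathcal P$-parts of the $N$ queries are linearly independent, and at most one $\mathcal P$-part is zero. Removing the side information and subtracting the first answer therefore gives $N-1$ independent linear forms in $W_{\mathcal P}$.

Complete these forms to a basis, and divide the new forms into $2P-1$ groups of $N-1$. For each group $e_2,\dots,e_N$, draw a fresh uniform linear form $Y$ on the whole library. Request $Y$ from server 1 and $Y+e_n$ from server $n\ge2$. At each server these additional queries are uniform and independent of its first query and of $(\mathcal P,\mathcal S)$.

The user now decodes all $2P(N-1)$ requested symbols. Each server sends at most $2P-\mu(X=\varnothing)$ symbols on average, which gives the claim. $\square$

### B. The Main Pattern

Fix $\varepsilon>0$ and constants $1-x_0<y_2<y_3<1$. Put $y_1=\sigma^{-3/2}$, and let $\mathcal J$ be the set of integers in $[y_1K,y_3K]$.

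For $j\in\mathcal J$ we construct a pattern $\mu_j$ of mass one. Draw $\mathcal S$ and a $j$-set $X$ uniformly and independently, and let $u=|X\cap\mathcal U|$. Set
$$h_j(u)=\frac{\binom ju\binom{K-j}{k-u}}{\binom Kk},\qquad H_j(a)=\frac{\binom ja\binom{K-j}{P-a}}{\binom KP}.$$
Thus $h_j$ is the law of $u$, and $H_j$ is the law that privacy requires of $a=|X\cap\mathcal P|$. We generate $a$ with this law, placing the hits in the lower tail of $u$.

1. Set $a=0$ if $u=0$, $a=1$ if $1\le u<P$, and $a=P$ if $u>k-P$. Let $H_j'$ be what remains of $H_j$ after the probabilities used here are subtracted.
2. For $P\le u\le k-P$, use a threshold $u_j^*$ in this range. If $u>u_j^*$, set $a=0$. If $u<u_j^*$, draw $a\in[P]$ with probability proportional to $H'_j(a)$. Choose the threshold, and a randomization between the two rules at $u=u_j^*$, so that $\Pr(a=0)=H_j(0)$.

Finally, choose $\mathcal P$ uniformly among the $P$-subsets of $\mathcal U$ that meet $X$ in $a$ elements. Given $X$, the law of $\mathcal P$ is invariant under permutations preserving $X$, and $a$ has law $H_j$. Hence $\mathcal P$ is exactly uniform given $X$.

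Define
$$\zeta(y)=\Phi^{-1}\big(1-(1-y)^P\big),\qquad \gamma(y)=(z_N-\zeta(y))_++\varepsilon,\qquad \psi(y)=\int_0^y\frac{\gamma(w)\,dw}{\sqrt{w(1-w)}}.$$
The substitution $x=1-w$ gives $\psi(1)=c^++\pi\varepsilon$. Put
$$\mu^{\rm main}=\frac kK\sum_{j\in\mathcal J}e^{\Lambda\psi(j/K)}\mu_j,\qquad \bar h(v)=\frac kK\sum_{y_1K\le j\le2y_1K}h_j(v).$$
Then $|\mu^{\rm main}|\le k\,e^{(c^++\pi\varepsilon)\Lambda}$. At a fixed level, the weights shift an approximately normal variable by $\gamma$ standard deviations. This raises the fraction of hits from $\Phi(\zeta)$ to $\Phi(\zeta+\gamma)>1-1/N$.

**Lemma 2.** *There is a constant $c>0$ such that, for all large $\sigma$, the patterns $\mu_j$ are well defined and*
$$\operatorname{sur}_{\mu^{\rm main}}(v)\ge c\,\bar h(v)\qquad\text{for }0\le v\le y_2k.$$

*Proof.* See the Appendix. $\square$

### C. Completing the Pattern

First we need a pattern $\mu^{\rm low}$ such that
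$$\mu^{\rm low}(X=\varnothing)=1,\qquad|\mu^{\rm low}|=e^{o(\Lambda)},\qquad \operatorname{sur}_{\mu^{\rm low}}(v)\ge-e^{o(\Lambda)}\bar h(v)\ \text{ for all }v. \tag{2}$$
In this pattern $X$ is independent of $(\mathcal P,\mathcal S)$. Note that $y_1k=\Lambda/\sqrt\sigma\ge\sqrt\sigma$.

If $K\ge2k$, put unit mass on $X=\varnothing$. The only nonzero surplus is $-(N-1)$, at level zero. Also $\bar h(0)\ge\frac12y_1k(1-4y_1)^k\ge e^{-o(\Lambda)}$, so (2) holds.

If $K<2k$, let $j_1=\lceil y_1K\rceil$ and give mass $N^{|X|}$ to every $X$ with $|X|\le j_1$. The total mass is $\exp O(y_1k\ln\sigma)=e^{o(\Lambda)}$. Adding a fixed element of $\mathcal P$ maps the misses with $|X|<j_1$ injectively to hits of the same level and $N$ times the mass. The surplus is therefore at least $-(N-1)|\mu^{\rm low}|h_{j_1}(v)$. Since $h_{j_1}\le2\bar h$, (2) holds again.

Next define $\mu^{\rm top}$ by integrating, over $y\in[y_2,1]$, the pattern in which $X$ contains each index with probability $y$, independently of everything else. Its surplus is
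$$\int_{y_2}^1\big(1-N(1-y)^P\big)\Pr\big(\mathrm{Bin}(k-P,y)=v\big)\,dy\ \ge\ c'\,\frac{\Pr(\mathrm{Bin}(k-P+1,y_2)\le v)}{k-P+1},$$
where $c'=1-N(1-y_2)^P>0$ and $0\le v\le k-P$. This is nonnegative. For $v>y_2k$ it is at least $c'/(2k)$, because a binomial median is at most the ceiling of the mean.

By Lemma 2 and (2), a pattern $\mu'=\mu^{\rm low}+e^{o(\Lambda)}\mu^{\rm main}$ has nonnegative surplus at all levels $v\le y_2k$. Consequently
$$\mu=\mu'+\frac{2kN|\mu'|}{c'}\,\mu^{\rm top}$$
has nonnegative surplus at every level. It satisfies $\mu(X=\varnothing)\ge1$. Since $\ln k=o(\Lambda)$, its mass is at most $e^{(c^++\pi\varepsilon+o(1))\Lambda}$. Lemma 1 now gives the lower bound in (1), as $\varepsilon$ is arbitrary.

## V. The Converse Proof

### A. An Entropy Inequality

Consider any separately private scheme with $\Delta>0$. Let $q=(n,Q_n)$ for an independent uniform server index $n$. A value of $q$ specifies an answer function $A_q$ of the files. For $T\subseteq[K]$ put
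$$f_q(T)=\frac1LH\big(A_q\mid W_{[K]\setminus T}\big),\qquad g_q(T)=f_q([K])-f_q(T).$$
The function $g_q$ is nonnegative and nonincreasing, and $\mathbb Eg_q(\varnothing)=P(1-\Delta)/(N-1)$.

The following is the usual inductive step of PIR converses [2], [3], [6], before privacy is used.

**Lemma 3.** *If a random set $T\subseteq\mathcal R$ is generated from $(\mathcal P,\mathcal S)$ with fresh randomness, then*
$$\mathbb Eg_q(T)\ge N\,\mathbb Eg_q(T\cup\mathcal P)+P\Delta.$$

*Proof.* Fix the index sets, the queries and $T$. For each server $n'$, decodability gives
$$\sum_nLf_{(n,Q_n)}(T\cup\mathcal P)\ge H\big(A_1,\dots,A_N\mid W_{[K]\setminus(T\cup\mathcal P)}\big)\ge PL+Lf_{(n',Q_{n'})}(T).$$
Averaging gives $N\mathbb Ef_q(T\cup\mathcal P)\ge P+\mathbb Ef_q(T)$. Now substitute the definition of $g_q$. $\square$

Under joint privacy, $T\cup\mathcal P$ can be made independent of $q$, and the inequality can be iterated. Here it is correlated with $q$, and we must bound the effect of that correlation.

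Let $B$ contain each element of $\mathcal U$ independently with probability $t/(k+t)$. Privacy of $\mathcal S$ makes $B$ independent of $q$. Let $G_i$ be the mean of $g_q$ on an independent uniform $i$-subset of $[K]$, so that $G_i$ is nonincreasing in $i$. Then
$$G(t):=\mathbb Eg_q(B)=(1+t/k)^{-k}Z(t),\qquad Z(t)=\sum_{i=0}^k\binom ki(t/k)^iG_i.$$
Restricting to the event $B\cap\mathcal P=\varnothing$ shows that $G(t)\ge(1+t/k)^{-P}\,\mathbb Eg_q(B\setminus\mathcal P)$. Lemma 3 therefore gives
$$(1+t/k)^PG(t)\ge N\,\mathbb Eg_q(B\cup\mathcal P)+P\Delta. \tag{3}$$
We use $t=\tau\Lambda$ with $\tau>0$ fixed. Then $t/k\to0$, $t\ge\tau\sqrt k$, and
$$\sum_{m=0}^{M-1}\Big(\frac t{K-m}\Big)^2=(1+o(1))\,t^2\Big(\frac1k-\frac1K\Big)\longrightarrow\tau^2. \tag{4}$$

### B. Sparse Random Sets

In this subsection $B$ denotes a general random subset of an $n$-element ground set, where $n\ge4t$. We call $B$ *sparse* if $|B|\le2t$ always and its law $\nu$ satisfies
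$$\nu(b\cup\{j\})\le\frac t{n-|b|}\,\nu(b)\qquad\text{for all }b\text{ and }j\notin b.$$
With $\beta=t/(n-2t)$, summing over $b$ gives
$$\Pr(j\in B)\le\beta,\qquad\Pr(j,l\in B)\le\beta\Pr(l\in B)\quad(j\ne l). \tag{5}$$

Let $J_\eta$ retain each element of $B$ independently with probability $\eta\le1/2$. Sparsity is preserved in three ways.

- Observe a uniform element outside $B$ and delete it from the ground set. The posterior law of $B$ is proportional to $\nu(b)/(n-|b|)$, so it is sparse on the smaller set.
- Given $J_\eta=a$, the set $B\setminus a$ has law proportional to $\nu(a\cup b)(1-\eta)^{|b|}$. It is sparse on the complement of $a$.
- The set $J_\eta$ is sparse, since $\Pr(J_\eta=a\cup\{j\})\le\eta\beta\Pr(J_\eta=a)$ and $\eta\beta\le t/n$.

The first lemma is a version of the pinning lemma of [11], [12]: revealing a small part of $B$ makes the rest weakly correlated. We write $1_B$ for the indicator vector and $\|\cdot\|$ for the operator norm.

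**Lemma 4.** *If $B$ is sparse and $0<\eta_0\le1/2$, then*
$$\frac1{\eta_0}\int_0^{\eta_0}\mathbb E\big\|\operatorname{Cov}(1_B\mid J_\eta)\big\|\,d\eta\le\beta+2\sqrt{n\beta^3/\eta_0}.$$

A *sparse model* consists of a random variable $\omega$, a ground set $\Omega=\Omega(\omega)\subseteq[K]$ with $|\Omega|\ge K-2t$, and a hidden set $B$ that is sparse on $\Omega$ given $\omega$. The elements $i_1,\dots,i_M$ of $\mathcal S$ are drawn uniformly without replacement from $\Omega\setminus B$. Under the *null law* of the model, $\omega$ has the same distribution but these elements are drawn from $\Omega$.

Let $\mathcal F_m$ be generated by $(\omega,i_1,\dots,i_m)$, and put
$$C_m=\operatorname{Cov}(1_B\mid\mathcal F_m),\qquad V=\sum_{m=0}^{M-1}\frac{\|C_m\|}{K-m}.$$
The next two lemmas concern sequences of sparse models with $t=\tau\Lambda$.

**Lemma 5.** *Suppose $\mathbb EV=O(k^{-1/6})$. For any $[0,1]$-valued functions $\phi_p(\omega,B)$ indexed by the $P$-subsets $p$ of $[K]$,*
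$$\max_{p\subseteq\Omega\setminus\mathcal S}\big|\mathbb E[\phi_p\mid\mathcal F_M]-\mathbb E[\phi_p\mid\omega]\big|\longrightarrow0\quad\text{in probability}.$$

Let $T_\gamma(a)=\Phi(\Phi^{-1}(a)-\gamma)$, with $T_\gamma(0)=0$ and $T_\gamma(1)=1$. The last lemma says that $\mathcal S$ distinguishes a sparse model from its null law no better than a Gaussian shift would. It is in the spirit of the limit theorems for trade-off functions in [13].

**Lemma 6.** *Suppose $|B|/t\to x\in[0,1]$ in probability, and let $\gamma=\tau\sqrt{x(1-x)}$. If $\phi(\omega,\mathcal S)\in[0,1]$ and $\liminf\mathbb E_{\rm null}\phi\ge a\ge0$, then $\liminf\mathbb E\phi\ge T_\gamma(a)$.*

Lemmas 4–6 are proved in the Appendix.

### C. The Converse Argument

Take any sequence of schemes with $\sigma\to\infty$ and $\Delta>0$. Pass to a subsequence that attains $\limsup\Lambda^{-1}\ln\Delta$.

Since $G_i$ is nonincreasing, $0\le Z'\le Z$. The functions $\tau\mapsto\Lambda^{-1}\ln(Z(\tau\Lambda)/G_0)$ are therefore nondecreasing and 1-Lipschitz, and they vanish at zero. Along a further subsequence they converge locally uniformly to a function $\Psi$ with the same properties.

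Fix $\tau>0$ at which $\Psi$ is differentiable, and put $x=\Psi'(\tau)$. We will prove
$$T_\gamma(x^P)\le\frac1N,\qquad\gamma=\tau\sqrt{x(1-x)}. \tag{6}$$

*Step 1: change of measure.* Reweight the joint law by $g_q(B)/G(t)$. Under the new law, $e^{h|B|}$ has mean $Z(te^h)/Z(t)$. Chernoff's bound, with small fixed $h$ of either sign, shows that $|B|/t\to x$ in probability. Condition further on $|B|\le2t$, an event of probability $1-o(1)$, and call the result $\mathbb P^*$.

Given $q$, the $\mathbb P^*$-law of $B$ is proportional to
$$g_q(b)\,(t/k)^{|b|}\binom k{|b|}\Big/\binom K{|b|},\qquad|b|\le2t.$$
It is sparse because $g_q$ is nonincreasing.

The change of measure depends only on $(q,B)$. Hence, given $(q,B)$, the set $\mathcal S$ is still uniform in $[K]\setminus B$. Given $(q,B,\mathcal S)$, the demand still has its original conditional law $\kappa(\cdot\mid q,\mathcal S)$. In every law below, we generate $\mathcal P$ from this kernel.

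Put $\phi_p=g_q(B\cup p)/g_q(B)\in[0,1]$. By (3),
$$\mathbb E^*\phi_{\mathcal P}\le1/N+o(1). \tag{7}$$
If instead $p$ is an independent uniform $P$-set, then $\mathbb Eg_q(B\cup p)\ge\mathbb EG_{|B|+P}$. For $P\le i\le k$,
$$\binom k{i-P}(t/k)^{i-P}\ge\Big(\frac{i-P}t\Big)^P\binom ki(t/k)^i.$$
Together with $|B|/t\to x$, this gives
$$\mathbb E^*\phi_p\ge x^P-o(1). \tag{8}$$

*Step 2: two sparse models.* Let $J=J_\eta$ be a thinning of $B$, with $\eta\le t^{-1/3}$ to be chosen.

Model I has $\omega=(q,J)$, ground set $[K]\setminus J$ and hidden set $B\setminus J$. Its law is $\mathbb P^*$. Apply Lemma 4 given $(q,i_1,\dots,i_m)$, with $n=K-m$ and $\eta_0=t^{-1/3}$, and sum using (4). The average of $\mathbb EV$ over $\eta\in[0,\eta_0]$ is $O(t^{-1/3})=O(k^{-1/6})$. Fix an $\eta$ that meets this bound. Since $\mathbb E|J|\le2\eta t$, we have $|J|/t\to0$ and $|B\setminus J|/t\to x$ in probability.

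Model II has $\omega=q$, ground set $[K]$ and hidden set $J$, with $(q,J)$ distributed as under $\mathbb P^*$. Its law $\mathbb P'$ is the null law of Model I. Bounding row sums by (5) gives
$$\|C_m\|\le\frac t{K-m-2t}\big(1+\mathbb E'[\,|J|\mid\mathcal F_m]\big).$$
Thus $\mathbb E'V=O(1/t+\eta)=O(k^{-1/6})$ in this model too.

Let $\mathbb P''$ be the null law of Model II. Under it, $\mathcal S$ is uniform given $q$. By privacy of $\mathcal S$, the pair $(\mathcal P,\mathcal S)$ therefore has its original conditional law given $q$. By privacy of $\mathcal P$, the demand is uniform given $q$.

*Step 3: comparison.* Put $w_p=\mathbb E^*[\phi_p\mid q,J]$ and $\bar w_p=\mathbb E^*[\phi_p\mid q]$. Then
$$\mathbb E'w_{\mathcal P}\overset{(a)}=\mathbb E'\bar w_{\mathcal P}+o(1)\overset{(b)}\ge x^P-o(1).$$
Here (a) is Lemma 5 for Model II. For (b), (8) and the uniformity just noted give $\mathbb E''\bar w_{\mathcal P}\ge x^P-o(1)$. We then apply Lemma 6 to Model II, where the Gaussian shift is zero, with the function $\sum_p\kappa(p\mid q,\mathcal S)\bar w_p$. Next,
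$$\mathbb E^*\phi_{\mathcal P}\overset{(c)}=\mathbb E^*w_{\mathcal P}+o(1)\overset{(d)}\ge T_\gamma(x^P)-o(1).$$
Step (c) is Lemma 5 for Model I. That lemma covers demands disjoint from $J$, and (5), applied given $(q,\mathcal S)$, shows that $\mathbb P^*(\mathcal P\cap B\ne\varnothing)\le Pt/(k-2t)=o(1)$. Both (a) and (c) use the conditional independence of $\mathcal P$ and the hidden set given $\mathcal F_M$. Step (d) is Lemma 6 for Model I, with the function $\sum_p\kappa(p\mid q,\mathcal S)w_p$. Combining the last display with (7) proves (6).

*Step 4: integration.* Inequality (6) excludes $x=1$, and for $x_0\le x<1$ it says that $\Gamma(x)\le\tau$. Hence, for almost every $\tau$,
$$\Psi'(\tau)\le\chi(\tau):=\max\{y\in[x_0,1):\Gamma(y)\le\tau\}.$$
By (3) and $G_0\le P$, every $\tau_1>0$ satisfies
$$\limsup\frac{\ln\Delta}\Lambda\le\Psi(\tau_1)-\tau_1\le-\int_0^{\tau_1}(1-\chi(\tau))\,d\tau.$$
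For $x_0\le x<1$, we have $x>\chi(\tau)$ exactly when $\tau<\min_{x\le y<1}\Gamma(y)$. By Fubini's theorem, the integral tends to $c^-$ as $\tau_1\to\infty$. This proves the upper bound in (1).

## VI. Conclusions

For fixed $N\ge2$ and $P$ and large $M$ and $K-M$, hiding the demand and the side information separately gives an effective library size of order $\sqrt{K(K-M)/M}$, compared with about $K-M$ under joint privacy. The leading constant is determined whenever $\Gamma$ is nondecreasing, which includes all $N\le43$. It remains open otherwise. Our scheme uses answers of variable length, and independent repetitions need not preserve separate privacy. Whether the same saving can be reached with fixed-length answers is also open.

## Appendix

### The constants in Theorem 1

The function $\Gamma$ is continuous, vanishes at $x_0$, is positive on $(x_0,1)$, and tends to infinity at 1. Near 1 it is $O\big(\sqrt{-\ln(1-x)/(1-x)}\big)$. Hence $0<c^-\le c^+<\infty$, with $c^-=c^+$ if $\Gamma$ is nondecreasing.

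For $x\ge1/2$, the numerator of $\Gamma$ increases and its denominator decreases. For $x<1/2$, put $b=-\Phi^{-1}(x^P)\in(0,z_N]$. Then $\Gamma'(x)$ has the sign of
$$2P\,\frac{\Phi(-b)}{\Phi'(b)}-(z_N-b)\frac{1-2x}{1-x}.$$
Birnbaum's inequality [14] states that $\Phi(-b)/\Phi'(b)\ge(\sqrt{b^2+4}-b)/2$. With Cauchy–Schwarz, it shows that this expression is at least
$$P\sqrt{b^2+4}-(P-1)b-z_N\ge2\sqrt{2P-1}-z_N.$$
The right side is nonnegative under the stated condition on $N$. Finally, $1/\Phi(-2)>43$. $\square$

### Proof of Lemma 2

*Hypergeometric estimates.* Write $\ell=\ln\sigma$, $y=j/K$ and $s(y)=\sigma\sqrt{y(1-y)}$. All estimates below are uniform in $j\in\mathcal J$ and in the level. We have
$$1/s(y)=O(\sigma^{-1/4}),\qquad s(y)/(yk)\le\sigma^{-1/4},\qquad -O(\sqrt\ell)\le\zeta(y)\le O(1).$$

Let $b_n$ be the mass function of $\mathrm{Bin}(n,y)$. Then $h_j(u)=b_k(u)b_M(j-u)/b_K(j)$. For $|u-yk|\le2\ell s(y)$, Stirling's formula gives the normal approximation to each factor with relative error $O(\ell^3/s(y))$. Since $1/k+1/M=1/\sigma^2$, in this range
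$$h_j(u)=\frac{1+o(1)}{s(y)}\,\Phi'\Big(\frac{u-yk}{s(y)}\Big). \tag{9}$$

Bernstein's inequality also holds for sampling without replacement, by the convex comparison in [15, Thm. 4]. Applied to the smaller of $\mathcal U$ and $\mathcal S$, it gives
$$\Pr\big(|u-yk|>\ell s(y)\big)\le2e^{-\ell^2/5}$$
for large $\sigma$. This is smaller than every negative power of $\sigma$, and it bounds the total probability used in rule 1. Each $H_j(a)$ is at least a constant times $y_1^P$. Thus $H_j'>0$, and $\mu_j$ is well defined.

Summing (9) shows that $\Pr(u\le yk+zs(y))=(1+o(1))\Phi(z)$ for $|z|=O(\sqrt\ell)$. Also $1-H_j(0)=(1+o(1))\Phi(\zeta(y))$. Since $\Phi'/\Phi$ is bounded away from zero on every left half-line,
$$u_j^*=yk+(\zeta(y)+o(1))\,s(y). \tag{10}$$

The construction has two further consequences:

- If $v+P<u_j^*$, the $\mu_j$-mass of hits at level $v$ is at least $\min_{a\in[P]}h_j(v+a)$. At level zero it is at least $h_j(1)$.
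- The $\mu_j$-mass of misses at level $v$ is at most $h_j(v)$. It is zero when $1\le v<u_j^*$.

*Case 1: $v+P<u_j^*$ for every $j\in\mathcal J$.* If $v=0$, then $h_j(1)\ge y_1k\,h_j(0)$ shows that every $\mu_j$ has surplus at least $h_j(0)$.

If $v\ge1$, there are no misses. For $j\le2y_1K$ we have $\zeta(y)\to-\infty$, so $u_j^*$ lies below the mode of the unimodal law $h_j$. The surplus of such a $\mu_j$ is therefore at least $h_j(v)$.

In both situations the surplus of $\mu^{\rm main}$ is at least $\bar h(v)$.

*Case 2: $v\le y_2k$ and $v+P\ge u^*_{j_0}$ for some $j_0\in\mathcal J$.* Put $\lambda=v/k$, so that $\lambda\ge y_1/2$ by (10). Write $s,\zeta,\gamma$ for the values of these functions at $\lambda$, and put
$$z_j=\frac{v-jk/K}s,\qquad E=e^{\Lambda\psi(\lambda)+\gamma^2/2}\ge1.$$
The numbers $z_j$ decrease with spacing $d=k/(Ks)=o(1)$.

On $(0,y_3]$ we have $y\zeta'(y)\le\Phi(\zeta(y))/\Phi'(\zeta(y))=O(1)$. Hence, whenever $y/\lambda=1+O(\sigma^{-1/5})$,
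$$s(y)/s-1,\quad\zeta(y)-\zeta,\quad\gamma(y)-\gamma\quad\text{are all }O(\sigma^{-1/5}). \tag{11}$$
This covers every $j$ with $|z_j|\le\ell$. For such $j$, it gives $\Lambda\psi(j/K)=\Lambda\psi(\lambda)-\gamma z_j+o(1)$. If also $j\in\mathcal J$, then (9) yields
$$\frac kKe^{\Lambda\psi(j/K)}h_j(v+a)=(1+o(1))\,E\,\Phi'(z_j+\gamma)\,d\qquad(0\le a\le P). \tag{12}$$

There is $\delta=o(1)$ such that, for $j\in\mathcal J$,
$$v+P\ge u_j^*\quad\Longrightarrow\quad z_j\ge\zeta-\delta. \tag{13}$$
This is clear if $z_j>\ell$. Otherwise, $z_j\le\ell$ bounds $y$ from below, while the premise and (10) bound it from above. Together they give $y/\lambda=1+O(\sigma^{-1/5})$, and (13) follows from (10) and (11).

Every $j$ with $-\ell\le z_j<\zeta-\delta$ exceeds $j_0$, by (13), and is at most $y_3K$. It therefore belongs to $\mathcal J$ and, again by (13), satisfies $v+P<u_j^*$. Summing (12) over these $j$, and using $\gamma=o(\ell)$, shows that the hits have mass at least
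$$E\big(\Phi(\zeta+\gamma)-o(1)\big).$$

By (13), misses arise only from indices with $z_j\ge\zeta-\delta$. Those with $z_j\le\ell$ contribute at most
$$E\big(1-\Phi(\zeta+\gamma)+o(1)\big).$$
For the others, note that $j\mapsto h_j(v)$ is nondecreasing on $j\le vK/k$. Comparison with the first index having $z_j\le\ell$ gives $h_j(v)=o(1/s)$. Moreover $\psi'\ge\varepsilon/\sqrt\lambda$ on $(0,\lambda]$, so
$$e^{\Lambda\psi(j/K)}\le E\,e^{-\varepsilon\sqrt{1-y_2}\,z_j}.$$
The indices with $z_j>\ell$ thus contribute $o(E)$ in total.

Since $\zeta+\gamma\ge z_N+\varepsilon$, the surplus is at least
$$E\big(N\Phi(z_N+\varepsilon)-(N-1)-o(1)\big).$$
This exceeds a positive constant. The identity $\sum_{j=0}^Kh_j(v)=(K+1)/(k+1)$ gives $\bar h(v)\le1$, which completes the proof. $\square$

### Proof of Lemma 4

Give each index an independent uniform mark in $[0,1]$, and realize $J_\eta$ as the set of elements of $B$ with mark at most $\eta$. Given the process up to time $\eta$, the law of $B$ depends only on $J_\eta$. Write $p_j=\Pr(j\in B\mid J_\eta)$ and $C=\operatorname{Cov}(1_B\mid J_\eta)$.

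The rows of $C$ indexed by $J_\eta$ vanish. For $j\notin J_\eta$ we have $p_j\le\beta$, because the conditioning multiplies each ratio $\nu(b\cup\{j\})/\nu(b)$ by $1-\eta$.

For $\eta\le1/2$, let $m_j(\eta)$ be the conditional probability that $j$ belongs to $B$ and has mark greater than $1/2$. This is a martingale, and
$$m_j(\eta)=\frac{1_{\{j\notin J_\eta\}}\,p_j}{2(1-\eta)}\le\beta.$$
An index $l\notin J_\eta$ is added at rate $p_l/(1-\eta)$. When this happens, $m_j$ jumps by $C_{jl}/(2(1-\eta)p_l)$ for each $j\ne l$. Indices with $p_l=0$ have $C_{jl}=0$ and can be omitted. Orthogonality of martingale increments gives
$$\frac d{d\eta}\mathbb Em_j(\eta)^2\ge\frac1{4\beta}\,\mathbb E\sum_{l\ne j}C_{jl}^2.$$
Summing over $j$ and integrating, we obtain
$$\int_0^{\eta_0}\mathbb E\sum_{j\ne l}C_{jl}^2\,d\eta\le4n\beta^3.$$
The lemma follows from $\|C\|\le\beta+(\sum_{j\ne l}C_{jl}^2)^{1/2}$ and Cauchy–Schwarz. $\square$

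### Notation for Lemmas 5 and 6

At step $m<M$, put $\Omega_m=\Omega\setminus\{i_1,\dots,i_m\}$, $n=n_m=|\Omega_m|$ and $\beta=\beta_m=t/(n-2t)$. Given $\mathcal F_m$, the set $B$ is sparse on $\Omega_m$. Since $n_m=(1+o(1))(K-m)$ uniformly, (4) gives
$$\max_m\beta_m\to0,\qquad\sum_m\beta_m^2\to\tau^2,\qquad\sum_m\beta_m/n_m=O(1/t). \tag{14}$$
For $j\in\Omega_m$ define
$$h=\frac1{n-|B|},\qquad y_j=h\,1_{\{j\in B\}},\qquad r_j=h\,1_{\{j\notin B\}}=\frac1n+\bar y-y_j,$$
where $\bar y$ is the average of the $y_j$. The probability that $i_{m+1}=j$ is $\pi_j=\mathbb E[r_j\mid\mathcal F_m]$. By (5), $1-\beta\le n\pi_j\le1+2\beta$.

### Proof of Lemma 5

Let $X_p(m)=\mathbb E[\phi_p\mid\mathcal F_m]$. We first bound one step, with all moments conditional on $\mathcal F_m$. If $i_{m+1}=j$, the increment of $X_p$ is
$$\delta_j=\operatorname{Cov}(\phi_p,r_j)/\pi_j.$$
Since $\mathbb E|nr_j-1|\le3\beta$, we have $|\delta_j|\le4\beta$ for large $\sigma$.

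Put $c_j=\operatorname{Cov}(\phi_p,y_j)$ and $F=\sum_{j\in B}c_j$. Write $|c|$ for the Euclidean norm, $\operatorname{sd}$ for standard deviation, and $h_*=1/(n-2t)$. Then
$$\operatorname{sd}(F)\le\|C_m\|^{1/2}|c|,\qquad|\mathbb EF|\le\beta\sqrt n\,|c|,\qquad\operatorname{sd}(h)\le h_*^2\,(n\|C_m\|)^{1/2}.$$
The last bound holds because $h$ is an $h_*^2$-Lipschitz function of $|B|$. It follows that
$$|c|^2=\operatorname{Cov}(\phi_p,hF)\le\tfrac12\big(h_*\operatorname{sd}(F)+|\mathbb EF|\operatorname{sd}(h)\big)\le h_*\|C_m\|^{1/2}|c|.$$
Up to sign, the vector $(\operatorname{Cov}(\phi_p,r_j))_j$ is the projection of $c$ orthogonal to the constant vectors. Hence
$$\sum_j\pi_j\delta_j^2\le2n|c|^2\le4\|C_m\|/n.$$

Fix $\epsilon>0$, and let $\theta=\pm(P+1)\epsilon^{-1}\ln k$. Use $\sum_j\pi_j\delta_j=0$ and $1+w\le e^w\le1+w+w^2e^{|w|}$. For $p\subseteq\Omega_m$, these give
$$\sum_{j\notin p}\pi_je^{\theta\delta_j}\le1+\frac{4\theta^2e^{4|\theta|\beta}\|C_m\|}n-\frac Pn\big(1-\beta-4|\theta|\beta\big)\le\Big(1-\frac Pn\Big)e^{\alpha_m},$$
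where
$$\alpha_m=\frac2n\Big(4\theta^2e^{4|\theta|\beta}\|C_m\|+P\beta(1+4|\theta|)\Big).$$
The quantity $\alpha_m$ is $\mathcal F_m$-measurable and does not depend on $p$. Since $\binom{n-1}P=(1-P/n)\binom nP$, the process
$$Y_m=e^{-\sum_{i<m}\alpha_i}\binom{n_m}P^{-1}\sum_{p\subseteq\Omega_m}e^{\theta(X_p(m)-X_p(0))}\qquad(0\le m\le M)$$
is a nonnegative supermartingale with $Y_0=1$. Here $\Omega_M=\Omega\setminus\mathcal S$ and $n_M\le k$.

By (14), $e^{4|\theta|\beta_m}=k^{o(1)}$ uniformly in $m$. Therefore
$$\mathbb E\sum_m\alpha_m\le k^{o(1)}(\mathbb EV+1/t)\to0.$$
Suppose that $\sum_m\alpha_m\le1$ and that $X_p$, for some $p\subseteq\Omega_M$, has moved by at least $\epsilon$ in the direction of $\theta$. Then $Y_M\ge k^{P+1}/(ek^P)=k/e$. By Markov's inequality this has probability at most $e/k$. Taking both signs of $\theta$ proves the lemma. $\square$

### Proof of Lemma 6

On $\mathcal F_M$, the density of the null law with respect to the law of the model is
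$$\mathcal L=\prod_{m<M}(n_m\pi_{i_{m+1}})^{-1}.$$
Each factor has conditional mean one and differs from one by $O(\beta_m)$.

At step $m$, let $p_j=\Pr(j\in B\mid\mathcal F_m)$ and $z_j=n\,\mathbb E[y_j\mid\mathcal F_m]$, and let $\bar z$ be the average of the $z_j$. Then $n\pi_j=1+\bar z-z_j$ and $p_j\le z_j\le(1+2\beta)p_j$. Put $x_m=\mathbb E[\,|B|\mid\mathcal F_m]/t$. Since $p_j\le\beta$ and $\sum_jp_j=tx_m$, the conditional variance of the factor is
$$\frac1n\sum_j\frac{(\bar z-z_j)^2}{1+\bar z-z_j}\le\beta_m^2\big(x_m-x_m^2+o(1)\big).$$
Also $\mathbb E|x_m-x|\le\mathbb E\big||B|/t-x\big|\to0$, uniformly in $m$. By (14), the sum of the conditional variances is at most $\gamma^2+o(1)$ in probability.

Fix $\gamma'>\gamma$. Stop the product before the sum of the conditional variances would exceed $\gamma'^2$. This changes $\mathcal L$ with probability $o(1)$. Then multiply by independent fair factors $1\pm1/k$ until that sum is within $k^{-2}$ of $\gamma'^2$. Call the result $\mathcal L'=\prod_i(1+\xi_i)$.

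We use the martingale central limit theorem [16, Ch. 3]: if martingale differences are uniformly $o(1)$ and their conditional variances sum to $\gamma'^2+o(1)$ in probability, their sum converges in law to $\mathcal N(0,\gamma'^2)$. It applies to the $\xi_i$. Moreover, $\sum_i\xi_i^2$ differs from the sum of the conditional variances by $o(1)$ in $L^2$. Taking logarithms shows that $\mathcal L'$ converges in law to
$$\mathcal L_\infty=e^{\gamma'\xi-\gamma'^2/2},\qquad\xi\sim\mathcal N(0,1).$$

For $c>0$, Jensen's inequality applied to the added factors gives $\mathbb E\min\{\mathcal L,c\}\ge\mathbb E\min\{\mathcal L',c\}-o(1)$. Consequently
$$\mathbb E_{\rm null}\phi-c\,\mathbb E\phi\le\mathbb E(\mathcal L-c)_+=1-\mathbb E\min\{\mathcal L,c\}\le\mathbb E(\mathcal L_\infty-c)_++o(1).$$

The case $a=0$ is trivial. Otherwise take $0<a'<a$, and choose $c$ with $\mathbb E[\mathcal L_\infty1_{\{\mathcal L_\infty>c\}}]=a'$. Then $\Pr(\mathcal L_\infty>c)=T_{\gamma'}(a')$, so
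$$\mathbb E(\mathcal L_\infty-c)_+=a'-c\,T_{\gamma'}(a').$$
It follows that $\liminf\mathbb E\phi\ge T_{\gamma'}(a')$. Letting $a'\uparrow a$ and $\gamma'\downarrow\gamma$ completes the proof. $\square$
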